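# Automatic differentiation of coordinate descent can diverge on the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivatives of the Lasso estimator, used for hyperparameter selection and risk estimation, can be computed by differentiating the solver. For proximal gradient descent on a strongly convex problem, they converge for almost every value of the hyperparameter. For cyclic coordinate descent, convergence has only been proved once the support of the iterates stops changing. We show that the general statement is false. On a strongly convex Lasso whose solution is affine in the regularization parameter over an interval, the iterates converge linearly while their derivatives grow exponentially at all but countably many points of the interval. For a suitable overcomplete design, the derivatives and the estimated degrees of freedom diverge almost everywhere on an open set of data. We also show that freezing the support before differentiating recovers the derivative of the fit for every design.

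## 1 Introduction

### 1.1 Iterative differentiation

Gradient-based hyperparameter selection (Maclaurin et al., 2015) and unbiased risk estimation (Stein, 1981) both require derivatives of an estimator that is defined by an optimization problem. A standard example is the Lasso (Tibshirani, 1996):
$$
x^\star\in\operatorname*{argmin}_{x\in\mathbb R^p}\Big\{\Phi(x):=\tfrac12\|Ax-y\|^2+\lambda\|x\|_1\Big\},\tag{1}
$$
where $A\in\mathbb R^{n\times p}$ has nonzero columns $A_j$, $y\in\mathbb R^n$ and $\lambda>0$. There are two main ways to obtain the derivatives.

- **Implicit differentiation** solves (1), then differentiates the optimality conditions.
- **Iterative differentiation**, or unrolling, applies the chain rule to each step of the solver. This is what automatic differentiation does, in forward or reverse mode.

Unrolling exchanges a limit and a derivative, which needs justification. Gilbert (1992) and Beck (1994) provided it for smooth contractive iterations. Deledalle et al. (2014) used unrolled proximal algorithms for risk estimation, and Mehmood and Ochs (2022) analyzed them on non-degenerate partly smooth problems. Bolte et al. (2022) removed non-degeneracy under a contraction hypothesis. Their result implies that, on a strongly convex Lasso, the derivatives of proximal gradient descent converge to that of the solution for almost every $\lambda$.

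Several kinds of failure are also known. The derivative error may grow for a while before it decays (Scieur et al., 2022; Mehmood et al., 2026). Derivatives explode in chaotic systems such as nonconvex training (Metz et al., 2021). Bolte et al. (2022) gave a strongly convex example for the heavy-ball method, in which suitably selected generalized Jacobians diverge along a trajectory sitting on a kink.

### 1.2 Differentiating coordinate descent

The Lasso is usually solved by cyclic coordinate descent (CD; Friedman et al., 2007). An epoch of CD need not be nonexpansive, even under strong convexity, so the theorem of Bolte et al. (2022) does not cover it.

Bertrand et al. (2020, 2022) proved that unrolled CD converges by another route. Their argument starts when the support of the iterates has been identified. From then on, the Jacobian of an epoch is similar to a product of projections and has spectral radius below one (Klopfenstein et al., 2020).

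This leaves open whether identification is only a convenience of the proof. **Does unrolled CD converge for almost every parameter, as unrolled proximal gradient descent does?** We are not aware of an earlier answer, even for the strongly convex Lasso.

### 1.3 Notation

**General notation.** Norms are Euclidean and $[t]_+=\max(t,0)$. The fit $\mu=Ax^\star$ is the same for all solutions of (1). Throughout,
$$
\rho:=9/10,\qquad q:=(27/25)^{1/4}>1 .
$$

**Coordinate descent.** We study the standard algorithm, with exact coordinate minimization and a zero start.

> **Algorithm 1** (CD and its derivative in $\lambda$). Set $x=J=0\in\mathbb R^p$. In each epoch, for $j=1,\dots,p$:
> $$
> \begin{aligned}
> v&\leftarrow x_j-\langle A_j,Ax-y\rangle/\|A_j\|^2,\\
> x_j&\leftarrow\big[v-\lambda/\|A_j\|^2\big]_+-\big[-v-\lambda/\|A_j\|^2\big]_+,\\
> J_j&\leftarrow \mathbf 1_{x_j\ne0}\,\Big(J_j-\big(\langle A_j,AJ\rangle+\operatorname{sign}x_j\big)/\|A_j\|^2\Big).
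> \end{aligned}
> $$

We write $x^{(k)},J^{(k)}$ for the values after $k$ epochs. Every argument of $[\cdot]_+$ above is continuous and piecewise affine in $(y,\lambda)$. For fixed $y$ and all $\lambda$ outside a countable set, each argument is therefore locally affine in $\lambda$, and either nonzero or locally zero. At such points
$$
J^{(k)}=\partial_\lambda x^{(k)}\quad\text{for all }k.\tag{2}
$$
Our results thus concern true derivatives and do not depend on any convention at kinks.

### 1.4 Assumptions of earlier results

For the Lasso, the assumptions of Bertrand et al. (2022) read as follows, with $\mathcal S=\operatorname{supp}(x^\star)$.

**Assumption 1 (Non-degeneracy).** $|\langle A_j,y-Ax^\star\rangle|<\lambda$ for all $j\notin\mathcal S$.

**Assumption 2 (Restricted injectivity).** The columns $(A_j)_{j\in\mathcal S}$ are linearly independent.

We impose neither.

### 1.5 Contributions

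- We construct a strongly convex Lasso on which unrolled CD diverges exponentially for all but countably many $\lambda$ in an interval (Theorem 1).
- We construct a design on which it diverges for almost every $(y,\lambda)$ in an open set (Theorem 2).
- We prove that differentiating on a frozen support gives the derivative of the fit for every $(A,y)$ and all but finitely many $\lambda$ (Theorem 3).

## 2 Divergence under strong convexity

Our counterexamples make CD iterate the following map, at a scale that shrinks geometrically.

**Definition 1 (Skew tent map).** $T(\tau):=\min(1+\tfrac23\tau,\ 1-2\tau)$ for $\tau\in[-1,1]$.

**Theorem 1 (Divergence on an interval).** *There exist an invertible matrix $A$, a vector $y$, a nonempty bounded open interval $\Lambda\subset(0,\infty)$ and constants $c,C>0$ such that:*

1. *The solution $x^\star(\lambda)$ is affine on $\Lambda$.*
2. *$\|x^{(k)}-x^\star\|\le C\rho^{k/2}$ for all $\lambda\in\Lambda$ and all $k$.*
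3. *For all $\lambda\in\Lambda$ outside a countable set, (2) holds and*
$$
\|J^{(k)}\|\ge c\,q^k-C\quad\text{for all }k.
$$

*Proof sketch.*

- We reduce the Lasso to nonnegative least squares. There, activating a coordinate acts on the residual as a projection.
- A long chain of nearby projections can move the residual almost as far as a reflection does. We call such a chain a gate.
- We split the columns into three groups. Each group is activated from the previous one, which is then reset to zero. Information thus travels in one direction, although the Gram matrix is symmetric.
- Four gates apply $T$ once every two epochs, while the overall scale is multiplied by $\rho$. The stretching by $T$ outweighs this decay.

The full proof is in Appendices A and B.

**Comments on Theorem 1.** Uniqueness and smoothness of the solution, together with strong convexity, do not suffice for unrolled CD to converge. On the same instance, the derivatives of proximal gradient descent with step $1/\|A\|^2$ are bounded by $\sqrt p/\lambda_{\min}(A^\top A)$ and converge almost everywhere.

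The proof exhibits a coordinate $j$ with $x_j^\star\equiv0$ and $|J_j^{(2k+1)}|\to\infty$. For the validation loss $\frac12(x_j-1)^2$, the true hypergradient is zero and the unrolled one is unbounded.

Nearby non-degenerate problems are affected too. Each $x^{(k)}$ is continuous in $(A,y,\lambda)$, and total variation is lower semicontinuous. So for every $M$ there are an epoch $k$ and a neighborhood of $(A,y)$ on which $\int_\Lambda\|J^{(k)}\|\,d\lambda>M$. Hence, even for generic data, $\sup_k\|J^{(k)}\|$ cannot be bounded in terms of $p$ and bounds on the singular values of $A$.

## 3 Divergence on an open set of data

In Theorem 1, the vector $y$ has to be special. Suppose $A$ has full column rank, and let $\Pi$ be the projection onto the span of the active columns. For $j\notin\mathcal S$ and fixed signs, $\langle A_j,y-Ax^\star\rangle$ equals $\langle(\mathrm{Id}-\Pi)A_j,y\rangle$ plus a multiple of $\lambda$, and $(\mathrm{Id}-\Pi)A_j\neq0$. Assumption 1 then fails only within finitely many hyperplanes in $(y,\lambda)$.

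One might hope that noise in $y$ restores convergence for every design. The formula for the Lasso's degrees of freedom, for instance, holds for every $A$ and almost every $y$ (Tibshirani and Taylor, 2012). The next result rules this out.

**Theorem 2 (Divergence on an open set).** *There exist $A\in\mathbb R^{n\times p}$, $u\in\mathbb R^n$, a nonempty open set $U\subset\mathbb R^n\times(0,\infty)$ and constants $c,C>0$ such that:*

1. *For all $(y,\lambda)\in U$, the fit is $\mu=y-\lambda u$, and $x^{(k)}$ converges linearly to a solution of (1).*
2. *For almost every $(y,\lambda)\in U$ and all $k\ge1$,*
$$
\|AJ^{(2k)}\|\ge c\,q^{2k}-C,\qquad \big|\operatorname{div}_y\big(Ax^{(2k)}\big)-n\big|\ge\tfrac12q^{2k}-2 .
$$

*Proof sketch.*

- Linearly dependent active columns can apply any prescribed strict contraction to a subspace of the residual.
- We choose a contraction that activates a single gate in odd epochs and resets it in even epochs.
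- Two epochs again apply $T$. The required inequalities hold on an open set of initial residuals.

The full proof is in Appendix C.

**Comments on Theorem 2.** The quantity $\operatorname{div}_y(Ax^{(k)})$ is the degrees-of-freedom term in Stein's risk estimate for the $k$-th iterate. For the exact fit it equals $n$ on $U$. If $y$ is a non-degenerate Gaussian vector and $\lambda$ lies in a suitable interval, then with positive probability the iterates converge and their risk estimates are unbounded.

## 4 Convergence on a frozen support

Bertrand et al. (2020) proposed to decouple solving from differentiating. One first runs $K$ epochs and records $B=\operatorname{supp}(x^{(K)})$ and $s=\operatorname{sign}(x^{(K)})$. Starting from any $J$ supported on $B$, one then cycles through $j\in B$ with
$$
J_j\leftarrow J_j-\big(\langle A_j,AJ\rangle+s_j\big)/\|A_j\|^2 .\tag{3}
$$
This procedure is correct without Assumptions 1 and 2, even when $B$ is not the support of a solution.

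**Theorem 3 (Frozen support).** *For every $(A,y)$ and all but finitely many $\lambda>0$, the fit is differentiable at $\lambda$ and:*

1. *For all large enough $K$, the iteration (3) makes $AJ$ converge linearly to $\partial_\lambda\mu$.*
2. *If $\operatorname{sign}(x^{(k)})$ is eventually constant, then $AJ^{(k)}$ converges linearly to $\partial_\lambda\mu$.*

*If $A$ has full column rank, the same conclusions hold for $J$ and $\partial_\lambda x^\star$.*

The proof is in Appendix D.

**Comments on Theorem 3.** On the instances of Theorems 1 and 2, the frozen procedure succeeds and unrolling fails. The second item shows that non-uniqueness alone is harmless for the derivative of the fit. Outside a finite set of $\lambda$, failure requires a sign pattern that changes forever.

**Limits.** Our designs are built for the purpose. Their columns have unequal norms, and we have not optimized their size or the rate $q$. By the remark opening Section 3, the asymptotic failure does not occur for generic data with full column rank.

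**Conclusion and future work.** The almost-everywhere convergence of unrolled proximal gradient descent does not extend to cyclic CD, already on the Lasso. Freezing the support restores it. We do not know what happens with randomly selected coordinates and exact minimization, because our constructions rely on the cyclic order.

## A Tools for the counterexamples

**Lemma 1.** *$T$ maps $[-1,1]$ into itself. For all $\tau\in(-1,1)$ outside a countable set, every iterate $T^k$ is differentiable at $\tau$ and $\rho^k|(T^k)'(\tau)|\ge\frac12q^{2k}$.*

*Proof.* We have $T([0,1])=[-1,1]$ and $T([-1,0])=[\frac13,1]$. Discard the countably many $\tau$ whose orbit meets $0$. Along any other orbit the slopes are $\frac23$ or $-2$, and $\frac23$ never occurs twice in a row. Grouping the slopes in pairs gives $|(T^k)'|\ge\frac23(\frac43)^{(k-1)/2}\ge\frac12(\frac43)^{k/2}$. Finally, $\frac43\rho^2=q^4$. ∎

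Given nonzero columns $b_1,\dots,b_p$ and an initial residual $r^0$, *nonnegative CD* starts from $z=0$ and cyclically applies
$$
z_j\leftarrow\big[z_j-\langle b_j,r\rangle/\|b_j\|^2\big]_+,\qquad\text{where } r=r^0+\textstyle\sum_lz_lb_l .\tag{4}
$$
Each step minimizes $\|r\|$ over $z_j\ge0$, so $\|r\|$ never increases.

**Lemma 2 (Reduction).** *Suppose $\langle b_j,u\rangle>0$ for all $j$. Set $A_j=b_j/\langle b_j,u\rangle$ and $r^0=\lambda u-y$. If $\|r^0\|\max_j\|A_j\|<2\lambda$, then at every step Algorithm 1 and (4) are related by*
$$
x_j=\langle b_j,u\rangle z_j,\qquad Ax=r-r^0 .
$$
*Moreover, every $x\ge0$ with $Ax=y-\lambda u$ solves (1).*

*Proof.* We argue by induction on the steps. Since $\langle A_j,u\rangle=1$ and $Ax-y=r-\lambda u$,
$$
v-\frac{\lambda}{\|A_j\|^2}=\langle b_j,u\rangle\Big(z_j-\frac{\langle b_j,r\rangle}{\|b_j\|^2}\Big),\qquad
v+\frac{\lambda}{\|A_j\|^2}=x_j+\frac{2\lambda-\langle A_j,r\rangle}{\|A_j\|^2}>0 .
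$$
So the two updates agree. For the last claim, $\langle A_j,y-Ax\rangle=\lambda$ for all $j$, which gives the optimality condition at $x\ge0$. ∎

It is classical that many nearby projections can turn a vector with little loss of norm (see Kopecká and Müller, 2014). We need a version with linearly independent columns. A *fresh* vector is a unit vector orthogonal to the space used so far, which we enlarge accordingly.

**Definition 2 (Chain).** A path $\pi_0,\dots,\pi_m$ with increments $d_j=\pi_j-\pi_{j-1}$ is *descending* if $\langle d_j,\pi_j\rangle<0$ for all $j$. Its *chain* is the ordered list of columns
$$
b_j=d_j+\sqrt{-\langle d_j,\pi_j\rangle}\;e_j,\qquad e_1,\dots,e_m\text{ fresh}.
$$

**Lemma 3 (Loading a chain).** *Suppose the coefficients of a chain are zero, and the residual is $\alpha\pi_0$ plus a vector orthogonal to its columns, with $\alpha\ge0$. Then one sweep of (4) over the chain sets all its coefficients to $\alpha$.*

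*Proof.* We have $\|b_j\|^2=\|d_j\|^2-\langle d_j,\pi_j\rangle=-\langle d_j,\pi_{j-1}\rangle$. If the first $j-1$ coefficients equal $\alpha$, then $\langle b_j,r\rangle=\alpha\langle d_j,\pi_{j-1}\rangle=-\alpha\|b_j\|^2$. ∎

We obtain paths by subdividing curves. Let $\pi$ be a $C^1$ curve on a compact interval with $\langle\pi',\pi-Z\rangle<0$ throughout, for a fixed vector $Z$. By uniform continuity, every sufficiently fine subdivision satisfies $\langle d_j,\pi_j-Z\rangle<0$ for all $j$.

**Lemma 4 (Gate).** *For a unit vector $a$ and $\kappa\in(0,2)$, there is a chain $\Gamma(a,\kappa)$ with the following properties.*

1. *Its columns lie in the span of $a$ and of fresh vectors, which we call private. They satisfy $\langle b_j,a\rangle>0$ and $\sum_j\langle b_j,a\rangle=\kappa$. Its path starts at $\pi_0=-a$.*
2. *If its coefficients are zero and $r$ has no private component, one sweep sets them all to $\alpha=[-\langle a,r\rangle]_+$. This adds $\kappa\alpha a$ and a private component to $r$.*

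*Proof.* Take a fresh $e$ and $\delta>0$, and consider the spiral
$$
\pi(\phi)=\exp(-\delta\phi)\,(-\cos\phi\;a+\sin\phi\;e).
$$
It satisfies $\langle\pi',\pi\rangle<0$. The function $\langle\pi(\phi),a\rangle$ starts at $-1$ and increases strictly up to the first positive zero of $\delta\cos\phi+\sin\phi$. Its value there tends to $1$ as $\delta\to0$. For small $\delta$ we can therefore stop the spiral when $\langle\pi,a\rangle$ first reaches $\kappa-1$. A fine subdivision gives item 1.

If $\langle a,r\rangle\le0$, item 2 is Lemma 3. Otherwise $\langle b_j,r\rangle=\langle b_j,a\rangle\langle a,r\rangle>0$ for all $j$, and no coefficient moves. ∎

The next path will give a chain that is reset by its successor. We identify a Euclidean plane with $\mathbb C$, let $\zeta$ be a primitive cube root of unity, and set
$$
\sigma=\rho^{1/3},\qquad w=1+\sigma\zeta,\qquad S=1+\sigma\zeta+\sigma^2\zeta^2 .
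$$

**Lemma 5 (Clock path).** *There is a path from $\pi_0=1$ to $\pi_m=w$ in $\mathbb C\oplus\mathbb Re$, with $e$ fresh, such that for all $j$*
$$
\langle d_j,\pi_j\rangle<0,\qquad\langle d_j,\pi_j-S\rangle<0,\qquad\langle d_j,\pi_0\rangle<0 .\tag{5}
$$

*Proof.* Call a step *good* if it satisfies (5). This is an open condition on its endpoints. From $|w|^2=1-\sigma+\sigma^2\in(\sigma^2,1)$ we get
$$
|w|<1,\qquad|w-S|=\sigma^2<\sigma|w|=|1-S|,\qquad0<\langle w,1\rangle<1 .
$$
Also $|S|=(1-\rho)/|1-\sigma\zeta|\le\frac1{10}<|w|$.

Let $X=1-\delta$ and $Y=(1+\delta)w$. For small $\delta>0$, the radial steps $1\to X$ and $Y\to w$ are good, and
$$
|Y|<|X|,\qquad|Y-S|<|X-S|,\qquad\langle Y,1\rangle<\langle X,1\rangle .
$$
Join $X$ to $Y$ by the semicircle $\pi(s)=(1-s)X+sY+|Y-X|\sqrt{s(1-s)}\,e$. For every $Z\in\mathbb C$,
$$
\|\pi(s)-Z\|^2=(1-s)|X-Z|^2+s|Y-Z|^2 .
$$
Hence $\langle\pi',\pi\rangle$, $\langle\pi',\pi-S\rangle$ and $\langle\pi',1\rangle$ are negative constants on $(0,1)$. By openness, the steps $1\to\pi(s_0)$ and $\pi(1-s_0)\to w$ are good for small $s_0>0$. A fine subdivision of $[s_0,1-s_0]$ supplies the remaining steps. ∎

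## B Proof of divergence under strong convexity (Theorem 1)

**Step 1: three groups of columns.** Take two orthogonal planes, $\mathbb C$ and $Q$. Let $a,a'$ be an orthonormal basis of $Q$, and set
$$
g_0=\tfrac12(-a+\sqrt3\,a'),\qquad g_2=\tfrac12(-a-\sqrt3\,a'),\qquad\kappa=(24/5)^{1/3}\in(1,2).
$$
For $i\in\mathbb Z/3\mathbb Z$, the group $\mathcal G_i$ consists of:

- a *clock*, which is the chain of the path of Lemma 5 with its planar part multiplied by $\zeta^i$;
- *gates*, namely $\Gamma(g_0,\kappa)$ for $i=0$, both $\Gamma(a,\kappa)$ and $\Gamma(a',\kappa)$ for $i=1$, and $\Gamma(g_2,\kappa)$ for $i=2$;
- an *eraser*, which is a single fresh column, with index $o_i$.

Different chains use different fresh vectors. Let $\ell_i$ be the index of the first clock column of $\mathcal G_i$. List all columns as $b_1,\dots,b_N$, with the groups in the order $\mathcal G_1,\mathcal G_0,\mathcal G_2$. Each column has a fresh direction of its own, so their Gram matrix $H^0$ is positive definite.

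**Step 2: couplings.** Let $\varepsilon>0$ and $\eta=\varepsilon/4$. Define a symmetric matrix $H$ by changing the following entries of $H^0$, all of which were zero, together with their transposes:
$$
\begin{aligned}
H_{o_{i+1},\ell_i}&=-\varepsilon,\\
H_{o_{i+1},j}&=\varepsilon&&\text{for every non-clock } j\in\mathcal G_i,\\
H_{j,\ell_0}&=-\varepsilon^3\langle b_j,g_0\rangle&&\text{for every gate column } j\in\mathcal G_1 .
\end{aligned}
$$
For small $\varepsilon$ we have $H-2\eta^2\mathrm{Id}\succ0$. We first study the cyclic iteration
$$
z_j\leftarrow\frac1{H_{jj}}\Big[2\eta^2z_j-\sum_{l\ne j}H_{jl}z_l\Big]_+ .\tag{6}
$$
Step 5 will realize it as a Lasso. The constants in $O(\cdot)$ below depend only on the vectors $b_j$.

**Step 3: passing from one group to the next.** For $\gamma>0$, call $z\ge0$ an *$(i,\gamma)$-state* if:

- it vanishes outside $\mathcal G_i$;
- all clock coefficients in $\mathcal G_i$ equal $\gamma$;
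- $z_{o_i}\in[\varepsilon\gamma/2,\,2\varepsilon\gamma]$.

**Lemma 6.** *Let $\varepsilon$ be small enough. Let $z$ be an $(i,\gamma)$-state whose gate coefficients are at most $2\varepsilon^3\gamma$. Then sweeping (6) over $\mathcal G_{i+1}$ and then over $\mathcal G_i$ produces an $(i+1,\sigma\gamma)$-state. Its gate coefficients are those given by Lemma 4 for the residual*
$$
\Pi_Q\Big(\sum_{l\in\mathcal G_i}z_lb_l\Big)-\mathbf 1_{i=0}\,\varepsilon^3\gamma\,g_0 ,\tag{7}
$$
*where $\Pi_Q$ is the orthogonal projection onto $Q$.*

*Proof. Sweep over $\mathcal G_{i+1}$.* Each coefficient is zero when it is visited, so the term $2\eta^2z_j$ vanishes. The group $\mathcal G_{i+2}$ is zero throughout.

The modified entries in a clock row of $\mathcal G_{i+1}$ involve only $\mathcal G_{i+2}$, so they have no effect. The clock of $\mathcal G_i$ contributes $\gamma\zeta^i(w-1)=\sigma\gamma\zeta^{i+1}$ in the plane $\mathbb C$. By Lemma 3, the new clock coefficients equal $\sigma\gamma$.

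In a gate row, the only modified entry with an effect is $H_{j,\ell_0}$, when $i=0$. It produces the last term of (7). The two gates of $\mathcal G_1$ span orthogonal subspaces and do not interact. So Lemma 4 applies as claimed, and the new gate coefficients are $O(\varepsilon^3\gamma)$.

The new eraser coefficient is
$$
\varepsilon\gamma-\varepsilon\sum_{\text{non-clock }l\in\mathcal G_i}z_l=\varepsilon\gamma\,(1-O(\varepsilon)).
$$
For small $\varepsilon$ it lies in $[\varepsilon\gamma/2,\varepsilon\gamma]\subset[\varepsilon\sigma\gamma/2,\,2\varepsilon\sigma\gamma]$.

*Sweep over $\mathcal G_i$.* We show by induction that each coefficient is set to zero. Since $z_j\le\gamma$, it suffices to check that $\sum_{l\ne j}H_{jl}z_l\ge\varepsilon^2\gamma/8$.

Consider the $j$-th clock column, and undo the rotation by $\zeta^i$. Up to directions orthogonal to this column, the later columns of its chain contribute $\gamma(w-\pi_j)$, and the next clock contributes $\gamma\sigma^2\zeta^2$. Hence
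$$
\sum_{l\ne j}H_{jl}z_l=\gamma\langle d_j,S-\pi_j\rangle+O(\varepsilon^2\gamma).
$$
By (5), the inner product is positive and independent of $\varepsilon$.

For a non-clock column, the new eraser contributes at least $\varepsilon^2\gamma/2$. All other terms sum to $O(\varepsilon^3\gamma)$. In both cases the inequality holds for small $\varepsilon$. ∎

Fix such an $\varepsilon$ from now on.

**Step 4: two epochs apply $T$.** Two epochs visit the groups in the order
$$
(\mathcal G_1,\mathcal G_0),\quad(\mathcal G_2,\mathcal G_1),\quad(\mathcal G_0,\mathcal G_2),
$$
which matches three applications of Lemma 6.

Start from a $(0,\gamma)$-state whose gate coefficients all equal $\alpha$. Put $h=\varepsilon^3\gamma$ and $t=h-\kappa\alpha$, and assume $|t|\le h$. Then $\alpha\le2h$, and the residual (7) is $-tg_0$. The gates $\Gamma(a,\kappa)$ and $\Gamma(a',\kappa)$ receive the coefficients
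$$
\tfrac12[-t]_+\qquad\text{and}\qquad\tfrac{\sqrt3}2[t]_+ ,
$$
both at most $h\le2\sigma h$. Next, $\Gamma(g_2,\kappa)$ receives
$$
\alpha_2=\tfrac\kappa4\big([-t]_++3[t]_+\big)\le\tfrac32h\le2\sigma^2h .
$$
So the hypothesis of Lemma 6 holds at each stage. Since $\langle g_0,g_2\rangle=-\frac12$, the gate $\Gamma(g_0,\kappa)$ finally receives $\alpha^+=\kappa\alpha_2/2$.

We reach a $(0,\rho\gamma)$-state. Using $\kappa^3/8=3/5$,
$$
h^+=\rho h,\qquad t^+=\rho h-\tfrac35[-t]_+-\tfrac95[t]_+=\rho h\,T(t/h).\tag{8}
$$
In particular $|t^+|\le h^+$, so (8) applies indefinitely.

**Step 5: a Lasso started at zero.** Let $s\in(-\frac14,\frac14)$, and define
$$
\gamma(s)=1-s,\qquad\alpha(s)=\varepsilon^3(1-2s)/\kappa .
$$
We use a first epoch, started from $z=0$, of the form
$$
z_j\leftarrow\frac1{H_{jj}}\Big[\varphi_j(s)-\sum_{l\ne j}H_{jl}z_l\Big]_+ ,\tag{9}
$$
where
$$
\varphi_j(s)=\begin{cases}
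-\gamma(s)\langle d_j,\pi_0\rangle&\text{on the clock of }\mathcal G_0,\\
\alpha(s)\langle b_j,g_0\rangle&\text{on the gate of }\mathcal G_0,\\
\varepsilon\gamma(s)&\text{for }j=o_0,\\
-K-s&\text{on }\mathcal G_1\cup\mathcal G_2 .
\end{cases}
$$
For a large constant $K$, the groups $\mathcal G_1$ and $\mathcal G_2$ stay at zero. The matrices $H$ and $H^0$ agree within $\mathcal G_0$. By Lemma 3, (9) therefore produces a $(0,\gamma(s))$-state with gate coefficients $\alpha(s)$. For this state, $t/h=s/(1-s)\in(-1,1)$.

By (5) and Lemma 4, each $\varphi_j$ is affine with a negative slope, which we denote by $-m_j$.

Choose linearly independent $v_1,\dots,v_N\in\mathbb R^N$ with Gram matrix $H-2\eta^2\mathrm{Id}$, and $2N$ fresh vectors $e_j^+,e_j^-$. Consider nonnegative CD with the columns
$$
\tilde b_j=v_j+\eta e_j^+-\eta e_j^-\quad(j=1,\dots,N),\qquad\text{followed by all the } e_j^+\text{ and }e_j^- .
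$$
These $3N$ columns form a basis of $\mathbb R^{3N}$, and the $\tilde b_j$ have Gram matrix $H$. For a large constant $R$, take
$$
r^0(s)=-\sum_j\big(\beta_j^+e_j^++\beta_j^-e_j^-\big),\qquad\beta_j^+=R-s+\varphi_j(s)/\eta,\qquad\beta_j^-=R-s .
$$

Since $\langle\tilde b_j,r^0\rangle=-\varphi_j(s)$, the coefficients $z_j$ of the $\tilde b_j$ follow (9) in the first epoch. At the end of each epoch, the coefficient of $e_j^\pm$ becomes $[\beta_j^\pm\mp\eta z_j]_+$. We choose $R$ so that this is positive whenever $0\le z_j\le2$. The residual then has no component along any $e_j^\pm$.

At the next visit to $j$, the components along $e_j^\pm$ are still zero. Thus $\langle\tilde b_j,r\rangle=(Hz)_j-2\eta^2z_j$, and the update is (6). Steps 3 and 4 give $z_j\le\gamma(s)<2$, so by induction this description holds in all epochs.

Finally, set
$$
u=\partial_sr^0=\sum_j\big((1+m_j/\eta)\,e_j^++e_j^-\big).
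$$
Then $\langle\tilde b_j,u\rangle=m_j>0$ and $\langle e_j^\pm,u\rangle>0$. Define $A$ as in Lemma 2, and let
$$
y=\lambda_0u-r^0(0),\qquad\Lambda=(\lambda_0-\tfrac14,\lambda_0+\tfrac14).
$$
For $\lambda=\lambda_0+s$ we have $\lambda u-y=r^0(s)$, which is bounded independently of $\lambda_0$. So Lemma 2 applies on all of $\Lambda$ when $\lambda_0$ is large.

**Step 6: conclusion.** The matrix $A$ is invertible. The coefficients $z=0$ on the $\tilde b_j$ and $\beta_j^\pm$ on the $e_j^\pm$ give a zero residual. By Lemma 2 they yield $x^\star$, which is therefore affine in $\lambda$. All deviations from these coefficients are at most a constant times the clock value, which proves item 2.

By (8), after epoch $2k+1$ each gate coefficient of $\mathcal G_0$ equals
$$
\frac{\varepsilon^3}{\kappa}\,\rho^k\,(1-s)\Big(1-T^k\Big(\frac s{1-s}\Big)\Big).
$$
By Lemma 1, outside a countable set of $s$ its derivative has absolute value at least $\frac{\varepsilon^3}\kappa\big(\frac25q^{2k}-2\big)$. Together with (2) and $x_j=m_jz_j$, this proves item 3 for odd epochs. Algorithm 1 gives $\|J^{(k+1)}\|\le C'(1+\|J^{(k)}\|)$ for a constant $C'$ depending only on $A$, which extends the bound to even epochs. ∎

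## C Proof of divergence on an open set (Theorem 2)

The following fact is a special case of known results on products of projections (Oikhberg, 1999). We include a proof.

**Lemma 7.** *Let $V$ be a subspace of a Euclidean space $W$ with $\dim W\ge2\dim V$. Let $M:V\to V$ be linear with $\|M\|<1$. Then $M\Pi_V$ is a product of orthogonal projections onto hyperplanes of $W$.*

*Proof.* Let $v,v'$ be orthonormal and $g\in[0,1)$. We have $\cos^m(\pi/2m)\to1$, so by continuity there are angles $\delta_1,\dots,\delta_m\ge0$ with sum $\pi/2$ and $\prod_l\cos\delta_l=g$. Put $\phi_l=\delta_1+\dots+\delta_l$, and project successively onto the hyperplanes with normals $-\sin\phi_l\,v+\cos\phi_l\,v'$. This maps $v$ to $gv'$ and fixes $\{v,v'\}^\perp$.

Write a singular value decomposition $M=\sum_is_iu_iv_i^\top$, and take orthonormal vectors $w_i\in V^\perp$. First apply $\Pi_V$, which is a product of hyperplane projections. Then map each $v_i$ to $\sqrt{s_i}\,w_i$ as above. Finally map each $w_i$ to $\sqrt{s_i}\,u_i$. ∎

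**Step 1: the columns.** Let $V=\mathbb R^3$, with coordinates $(t,\xi,\xi')$. Set
$$
\theta=\sqrt{3/5},\qquad\kappa=\frac{12}{5\,\theta(1+\theta)}\in(1,2),\qquad a=(-1,0,0),
$$
$$
M(t,\xi,\xi')=\big(-\theta t+\xi/20,\ \sqrt\rho\,\xi',\ \sqrt\rho\,\xi\big).
$$
The map $M$ is invertible, and $\|M\|\le\sqrt\rho+\frac1{20}<1$.

Let $W$ be spanned by $V$, the private vectors of a gate $\Gamma(a,\kappa)$, and three more fresh vectors. By Lemma 7, $L:=M\Pi_V$ is obtained by projecting successively onto hyperplanes with unit normals $\nu_1,\dots,\nu_m\in W$. With fresh vectors $f_1,\dots,f_m$, take the columns
$$
f_1+\nu_1,\ f_1-\nu_1,\ \dots,\ f_m+\nu_m,\ f_m-\nu_m,\quad\text{followed by those of }\Gamma(a,\kappa).
$$
The ambient space $\mathbb R^n$ is spanned by $W$ and the $f_l$. The vector $u=a+2\sum_lf_l$ has a positive inner product with every column. Define $A$ as in Lemma 2.

For now, omit the positive part in (4) for the columns $f_l\pm\nu_l$. Step 3 justifies this. The two columns of pair $l$ are orthogonal, so together they remove the components of $r$ along $f_l$ and $\nu_l$. Each epoch therefore replaces $r$ by $Lr\in V$ and then sweeps the gate.

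**Step 2: two epochs apply $T$.** Suppose that the gate coefficients are zero and that, just after $L$, the residual is $(t,\xi,\xi')$. By Lemma 4, the gate coefficients become $\alpha=[t]_+$, and the first coordinate of the residual becomes $t-\kappa\alpha$. After $L$ in the next epoch, the residual is $(\tilde t,\sqrt\rho\,\xi',\sqrt\rho\,\xi)$, with
$$
\tilde t=-\theta(t-\kappa\alpha)+\xi/20 .
$$

If the first $j-1$ gate coefficients have been reset to zero, then (4) also resets the $j$-th provided that
$$
-\tilde t\,\langle b_j,a\rangle\ge\alpha\sum_{l\le j}\langle b_j,b_l\rangle .
$$
Since $\langle b_j,a\rangle>0$, there is a constant $K>0$ such that the whole gate is reset whenever $-\tilde t\ge K\alpha$. In that case the first coordinate becomes $\tilde t+\kappa\alpha$.

Define the linear form $h=(\sqrt\rho\,\xi'-\theta\xi)/(20\rho)$. After the next application of $L$, the residual is $(t^+,\rho\xi,\rho\xi')$, where
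$$
t^+=\theta^2t-\theta(1+\theta)\kappa[t]_++\rho h=\rho h+\tfrac35t-\tfrac{12}5[t]_+ .
$$

Consider the region
$$
\mathcal R=\{h>0,\quad|t|\le h,\quad-\xi/20\ge(K+1)h\}.
$$
On $\mathcal R$ we have $|t-\kappa\alpha|\le h$, hence $-\tilde t\ge Kh\ge K\alpha$. So the gate is reset, and
$$
t^+=\rho h\,T(t/h),\qquad h^+=\rho h .
$$
Thus $\mathcal R$ is invariant.

Let $r^{(k)}$ be the residual after $k$ epochs, and write $(t_k,\xi_k,\xi'_k)=Lr^{(2k)}$. If $Lr^0\in\mathcal R$, then
$$
t_k=\rho^kh_0\,T^k(t_0/h_0),\qquad(\xi_k,\xi_k')=\rho^k(\xi_0,\xi_0').\tag{10}
$$

**Step 3: the open set.** The forms $t,\xi,h$ are linearly independent and $L$ maps $W$ onto $V$. So there is a nonempty bounded open set $O\subset W$ with $L(O)\subset\operatorname{int}\mathcal R$. Consider initial residuals with
$$
\Pi_Wr^0\in O,\qquad\langle f_l,r^0\rangle\in(-R-1,-R)\quad\text{for all }l.\tag{11}
$$

The evolution of $\Pi_Wr$ from pair to pair does not depend on $R$. Neither a pair nor a gate step increases its norm, and by (10) this norm decays geometrically, uniformly over $O$.

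A visit to pair $l$ changes its two coefficients by $-\frac12\langle f_l\pm\nu_l,r\rangle$. The term $-\frac12\langle f_l,r\rangle$ exceeds $R/2$ in the first epoch and is zero afterwards. The sum over all epochs of $|\langle\nu_l,r\rangle|$ is bounded independently of $R$. For large $R$, these coefficients are therefore positive after every visit, so omitting the positive parts changed nothing.

Let $U$ be the set of $(y,\lambda)$ such that $\lambda>\lambda_0$ and $r^0=\lambda u-y$ satisfies (11). It is open and nonempty, and Lemma 2 applies on $U$ for large $\lambda_0$. The residual decays geometrically, and hence so do the increments of $x$. The limit is nonnegative and satisfies $Ax=y-\lambda u$. This proves item 1.

**Step 4: derivatives.** Discard the null set on which some iterate is not differentiable, (2) fails, or $\tau_0=t_0/h_0$ is exceptional in Lemma 1.

Since $\partial_\lambda(Lr^0)=Ma=(\theta,0,0)$, formula (10) gives $\partial_\lambda t_k=\theta\rho^k(T^k)'(\tau_0)$. From $Ax^{(2k)}=r^{(2k)}-r^0$ and $\|L\|<1$ we obtain
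$$
\|AJ^{(2k)}\|\ge|\partial_\lambda t_k|-\|u\|\ge\tfrac\theta2q^{2k}-\|u\| .
$$

For $k\ge1$, the residual $r^{(2k)}$ depends on $r^0$ only through $Lr^0$. Write $r^{(2k)}=\Psi_k(Lr^0)$. Then $L\Psi_k$ is the map (10), and
$$
\operatorname{tr}(D\Psi_k\,L)=\operatorname{tr}(L\,D\Psi_k)=\rho^k\big((T^k)'(\tau_0)+2\big).
$$
Since $\partial_yr^0=-\mathrm{Id}$,
$$
\operatorname{div}_y\big(Ax^{(2k)}\big)=n-\rho^k\big((T^k)'(\tau_0)+2\big).
$$
Lemma 1 completes the proof. ∎

## D Proof of convergence on a frozen support (Theorem 3)

We use two known facts, valid for every design with nonzero columns.

- The fit $\mu(\lambda)$ is continuous and piecewise affine, with finitely many pieces (Tibshirani, 2013).
- Cyclic CD satisfies $\Phi(x^{(k)})\to\min\Phi$ (Tseng, 2001).

No step increases $\Phi$, and $\Phi(x)-\min\Phi\ge\frac12\|Ax-\mu\|^2$. Hence $Ax\to\mu$ along all intermediate iterates too.

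**The exceptional set.** Consider the finitely many conditions
$$
\mu(\lambda)\in\operatorname{span}(A_B)\quad(B\subset\{1,\dots,p\}),\qquad\langle A_j,y-\mu(\lambda)\rangle=\pm\lambda\quad(1\le j\le p).
$$
On each affine piece of $\mu$, each condition holds either identically or at no more than one point. Remove these isolated points and the breakpoints of $\mu$. At any remaining $\lambda$, the fit is locally affine, and every condition that holds at $\lambda$ holds in a neighborhood of $\lambda$.

**Recurring sign patterns.** Fix such a $\lambda$. For all large $K$, the pattern $(B,s)$ of $x^{(K)}$ is one that occurs in infinitely many epochs. In those epochs $Ax^{(k)}\in\operatorname{span}(A_B)$. Moreover, just after the update of $j\in B$, exact minimization gives $\langle A_j,y-Ax\rangle=\lambda s_j$. Passing to the limit,
$$
\mu\in\operatorname{span}(A_B),\qquad\langle A_j,y-\mu\rangle=\lambda s_j\quad(j\in B).
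$$
These relations hold near $\lambda$, so we may differentiate them:
$$
\partial_\lambda\mu\in\operatorname{span}(A_B),\qquad\langle A_j,\partial_\lambda\mu\rangle=-s_j\quad(j\in B).
$$

**Contraction.** The error $E=AJ-\partial_\lambda\mu$ lies in $\operatorname{span}(A_B)$, and (3) reads
$$
E\leftarrow E-\frac{\langle A_j,E\rangle}{\|A_j\|^2}A_j .
$$
A sweep is thus a product of orthogonal projections. We conclude by the classical argument for such products (Halperin, 1962), used for CD by Klopfenstein et al. (2020). A sweep preserves $\|E\|$ only if each projection fixes $E$. Then $E$ is orthogonal to all $A_j$ with $j\in B$, so $E=0$. By compactness of the unit sphere, the sweep is a strict contraction of $\operatorname{span}(A_B)$. This proves item 1.

If the sign pattern is eventually constant, the update of $J$ in Algorithm 1 eventually coincides with (3), which proves item 2. The last claim follows by applying a left inverse of $A$. ∎
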